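# ON THE ERROR MADE BY COMPUTING THE DEVIATION OF A MULTIVARIATE EMPIRIC DISTRIBUTION FUNCTION ON A GRID

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that $X_1,X_2,\dots$ are independent observations from a continuous distribution function (d.f.) $F$ in $m$ dimensions. After transforming each coordinate by its marginal d.f., we may assume throughout that the marginals are uniform on $[0,1]$. No density or other smoothness is assumed. Put $I=[0,1]^m$ and $O_x=\{y\in I: y_j<x_j \text{ for all } j\}$. Write $F(A)$ for the probability of a set $A$, and $S_n(x)$ for the proportion of $X_1,\dots,X_n$ in $O_x$. Let $A_k$ consist of the points of $I$ whose coordinates are multiples of $1/k$. Set

$$D_n^\pm=\sup_{x\in I}\ \pm[S_n(x)-F(x)],\qquad D_{n,k}^\pm=\max_{x\in A_k}\ \pm[S_n(x)-F(x)],$$

$$D_n=\max(D_n^+,D_n^-),\qquad D_{n,k}=\max(D_{n,k}^+,D_{n,k}^-),$$

$$\Delta_{n,k}=\max(D_n^+-D_{n,k}^+,\ D_n^--D_{n,k}^-),$$

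so that $0\le D_n-D_{n,k}\le\Delta_{n,k}$. Following Kiefer and Wolfowitz [1], denote by $G_n$, $G_n^+$, $H_n$ the d.f.'s of $n^{1/2}D_n$, $n^{1/2}D_n^+$, $n^{1/2}(D_n^+,D_n^-)$. The analogues of the first two on the grid are $G_{n,k}$, $G_{n,k}^+$, with limits $G_{\infty,k}$, $G_{\infty,k}^+$ as $n\to\infty$.

The first theorem of [1] states that $P\{n^{1/2}D_n>r\}\le c_0e^{-cr^2}$, with constants depending only on $m$. The second states that $G_n$, $G_n^+$, $H_n$ converge weakly to d.f.'s $G$, $G^+$, $H$, and that the same limits are reached on the grid by letting first $n$ and then $k$ tend to infinity. Both theorems concern $\Delta_{n,k}$. Indeed $\Delta_{n,1}=D_n$ almost surely, while the second theorem is proved by showing that $n^{1/2}\Delta_{n,k}$ is small for large $k$.

We ask whether the two theorems are the extreme cases of a single inequality. Does the first hold for $(nk)^{1/2}\Delta_{n,k}$, with constants free of $k$? If it does, how large can $c$ be? We shall show that it does, and that the supremum of the admissible values of $c$ is $2/m$.

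**THEOREM 1.** *For all $m,n,k$, all continuous $F$, and all $r\ge0$,*

$$P\{(nk)^{1/2}\Delta_{n,k}>4m+r\}\le 6e^{-r^2/(11m)}.\tag{1.1}$$

*Consequently*

$$\int_0^\infty[G_{n,k}(r)-G_n(r)]\,dr\le \frac{10m}{k^{1/2}},\qquad \int_0^\infty[G_{\infty,k}(r)-G(r)]\,dr\le \frac{10m}{k^{1/2}},\tag{1.2}$$

*and the same holds with the superscript $+$. For each $k\ge\max(m,2)$ there is a continuous $F$ with*

$$\int_0^\infty[G^+_{\infty,k}(r)-G^+(r)]\,dr\ge \frac{m}{4k^{1/2}}.\tag{1.3}$$

The argument of [1] controls the oscillation of $S_n-F$ in every slab of width $1/k$. Any argument of that kind loses a factor $(\log k)^{1/2}$, because the largest oscillation really is of order $(\log k/nk)^{1/2}$, for instance when $k=n^a$ with $0<a<1$ (Stute [2]). For Brownian motion with one time parameter, Asmussen, Glynn and Pitman [3] showed that the error in the supremum carries no such factor, and Bisewski and Ivanovs [4] treated Lévy processes. Their proofs decompose the path at its maximum, and we know of no such decomposition for a general $F$ when $m>1$. Grids are also studied by Imai [5], for kernel estimators, and by Jacobs, Namjoo and Phillips [6], who compute the multivariate Kolmogorov distance using a deterministic error bound of order $m/k$.

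We take two devices from [1]: stopping at the first crossing of a level, and rounding one coordinate at a time. The new step is to apply them under a change of measure which depends on the maximum over the grid.

To find the best exponent we need to know in how many places $S_n-F$ comes close to its supremum. Let $d(x,y)=F(O_x\triangle O_y)$. Let $\nu_n^\pm(\delta,w)$ be the largest number of points, at mutual $d$-distances greater than $\delta$, at each of which

$$\pm[S_n(x)-F(x)]\ge D_n^\pm-w(\delta/n)^{1/2}.$$

Here $(\delta/n)^{1/2}$ is the natural size of an increment over distance $\delta$.

**THEOREM 2.** *For each $m$ there is a constant $C$ such that, for all $n$, all continuous $F$, all $\delta\ge1/n$, and all $w\ge1$,*

$$E\,\nu_n^\pm(\delta,w)\le Cw^{2m}.$$

The bound is independent of $\delta$, although there may be of the order of $\delta^{-m}$ candidates. It is not a consequence of entropy estimates: we show at the end of §3 that it fails for subfamilies of the orthants. In related work, Ota [7] bounds the diameter of the set of near-maximizers of a Gaussian process, [8] bounds their number for Gaussian vectors under conditions on the covariance, and [9, Appendix J3] counts them at several scales for maximum score estimation.

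**THEOREM 3.** *For each $m$ there is a constant $C$ such that, for all $n,k$, all continuous $F$, and all $r\ge0$,*

$$P\{(nk)^{1/2}\Delta_{n,k}>r\}\le C(1+r)^{4m+4}e^{-2r^2/m}.\tag{1.4}$$

*For each $k\ge m$ there is a continuous $F$ for which no bound $c_0e^{-cr^2}$ with $c>2/m$ holds for all $n$ and $r$.*

For $k=1$ the critical exponent is $2$ in every dimension. This is due to Dvoretzky, Kiefer and Wolfowitz [10] for $m=1$ and to Kiefer [11] in general; for the factor in front see [12], [13], [14]. Since $\Delta_{n,k}\le D_n$, those results give any exponent below $2/k$. This improves on (1.4) when $k<m$, but it tends to zero as $k$ grows. We do not know whether the power of $r$ in (1.4) can be removed.

It is stressed in [1] that the limits depend on $F$ when $m>1$. The estimate behind Theorem 2 shows how strongly.

**THEOREM 4.** *Let $F,F'$ be $m$-variate d.f.'s with uniform marginals, let $H,H'$ be the corresponding limits, and put $\eta=\sup|F-F'|$. For every bounded function $\varphi$ on the plane with Lipschitz constant one,*

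$$\Big|\int\varphi\,dH-\int\varphi\,dH'\Big|\le C\eta^{1/2},\tag{1.5}$$

*where $C$ depends only on $m$. In particular $\int|G-G'|\,dr\le C\eta^{1/2}$. For $m\ge2$ the right member of (1.5) cannot be replaced by $o(\eta^{1/2})$.*

The general comparison inequality for Gaussian maxima [15] leads to the order $(\eta\log(1/\eta))^{1/2}$ here. We make no attempt to obtain good constants in Theorems 2–4. All four upper bounds apply to rectangles as well, with $2m$ in place of $m$, as one sees by considering the vectors $(X_i,\mathbf 1-X_i)$.

**2. Proof of Theorem 1.** We begin with notation and three elementary facts which serve for all four proofs. Fix a sign $\sigma=\pm1$. Let $N$ be a Poisson variable with mean $n$, independent of the $X_i$, and put $T=|N-n|$. Let $\xi(A)$ be the number of $i\le N$ with $X_i\in A$, so that $\xi$ is a Poisson process with mean measure $nF$. Put

$$W(A)=\sigma[\xi(A)-nF(A)],\quad W(x)=W(O_x),\quad M=\sup_IW(x),\quad Y=\max_{A_k}W(x).$$

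An asterisk will mean that $N$ is replaced by $n$. Thus $M^*=nD_n^\pm$ and $Y^*=nD_{n,k}^\pm$, according to the sign $\sigma$.

First, $T$ is independent of $W^*$, and for all $x,y$,

$$\big|[W(x)-W(y)]-[W^*(x)-W^*(y)]\big|\le T.\tag{2.1}$$

Second, the function $\kappa(\theta)=Ee^{-\theta T}$ satisfies

$$\kappa(\theta)\le3\kappa(2\theta),\qquad\theta>0.\tag{2.2}$$

Indeed, since $n$ is a mode of $N$, the numbers $\pi_i=P\{T=i\}$ satisfy $2\pi_0\ge\pi_1\ge\pi_2\ge\cdots$. Hence $\pi_{2i}+\pi_{2i+1}\le3\pi_i$ for every $i\ge0$, which gives (2.2).

Third, call a positive function $\psi(\xi)$ a *$\theta$-weight* if adding one point to $\xi$ changes $\log\psi$ by at most $\theta$. Let $Q$ be the probability with density $\psi/E\psi$, let $A$ be a Borel set, and put $\mu=nF(A)$. Then:

(2.3) *Under $Q$, given the points outside $A$, the count $\xi(A)$ lies stochastically between Poisson variables with means $\mu e^{-\theta}$ and $\mu e^{\theta}$.*

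To see this, note that the conditional probability of the value $i$ is proportional to $\psi_i\mu^i/i!$, where $\psi_i$ is the average of $\psi$ over $i$ independent points in $A$. Since $e^{-\theta}\le\psi_{i+1}/\psi_i\le e^\theta$, the likelihood ratios with respect to the two Poisson laws are monotone. (This is a simple case of a known comparison for point processes [16].)

Now put $s=(n/k)^{1/2}$ and let $0<t\le1/4$. Let $Q$ correspond to the $2t$-weight $\psi=e^{-tY-tT}$, and put $a=1.3(2ts^2+s)$. A Poisson variable falls more than one standard deviation below its mean with probability at most $1/2$, and likewise above, by the one-sided Chebyshev inequality. Also $e^{2t}-1\le2.6t$ and $e^t\le1.3$. Therefore (2.3) gives

$$Q\{W(R)\ge-a\mid\text{points outside }R\}\ge1/2\qquad\text{whenever }F(R)\le1/k.\tag{2.4}$$

We shall deduce that, for every real $u$,

$$Q\{M>u\}\le2^mQ\{Y>u-ma\}.\tag{2.5}$$

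Fix a positive integer $l$. Let $A^{(j)}$ consist of the points of $A_{kl}$ whose first $j$ coordinates are multiples of $1/k$, and let $M_j$ be the maximum of $W$ on $A^{(j)}$. List the points of $A^{(j-1)}$ in a fixed order in which the $j$th coordinate does not decrease.

The event that $x$ is the first point of the list with $W(x)>u$ depends only on the part of $\xi$ in $\{y:y_j<x_j\}$. Let $x'\in A^{(j)}$ be obtained by rounding $x_j$ up to a multiple of $1/k$. The set $R=O_{x'}\setminus O_x$ is disjoint from $\{y:y_j<x_j\}$, and $F(R)\le1/k$. By (2.4), given the event in question, $W(x')>u-a$ with $Q$-probability at least $1/2$. Summing over $x$ we obtain

$$Q\{M_{j-1}>u\}\le2Q\{M_j>u-a\}.$$

Now $M_m=Y$. Rounding all coordinates up if $\sigma=1$, and down if $\sigma=-1$, shows that $M-M_0\le mn/(kl)$. Letting $l\to\infty$ proves (2.5). The same rounding shows that

$$M^*-Y^*\le ms^2.\tag{2.6}$$

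Multiply (2.5) by $te^{tu}$ and integrate over $u$. By the choice of $\psi$, the result is

$$Ee^{t(M-Y)-tT}\le2^me^{mta}\kappa(t).$$

By (2.1) the left member is at least $\kappa(2t)Ee^{t(M^*-Y^*)}$. Writing $\lambda=ts$ and using (2.2), we get

$$Ee^{\lambda(M^*-Y^*)/s}\le3\cdot2^m\exp(1.3m\lambda+2.6m\lambda^2),\qquad0<\lambda\le s/4.$$

For $0<v<ms$ we may take $\lambda=v/(5.2m)$, and then

$$P\{(M^*-Y^*)/s>1.3m+v\}\le3\cdot2^me^{-v^2/(10.4m)}.$$

For $v\ge ms$ this holds by (2.6). Put $v=2.7m+r$, note that $2.7^2/10.4>\log2$, and add the bounds for the two signs. This proves (1.1).

By (1.1) the positive part of $(nk)^{1/2}\Delta_{n,k}-4m$ has second moment at most $11m(1+\log6)<36m$. Hence $E(nk)^{1/2}\Delta_{n,k}\le10m$. The first integral in (1.2) equals $n^{1/2}E(D_n-D_{n,k})$, so the first inequality follows, and the second follows from it by Fatou's lemma. The one-sided case is identical.

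We now construct the example. Let $k\ge m$. Cut a circle of unit length, at multiples of $1/k$, into arcs $J_1,\dots,J_m$, where $J_j$ ends at $e_j$. Let $U$ be uniform on the circle, and let the $j$th coordinate of an observation be $U-e_j \pmod 1$. The complement of $O_x$ corresponds to a union of arcs of lengths $1-x_j$ ending at the $e_j$. Thus the orthants correspond exactly to the unions of one initial piece from each $J_j$. The points of $A_k$ give those unions whose pieces have lengths which are multiples of $1/k$. Both $D_n^+$ and $D_{n,k}^+$ are therefore sums of $m$ one-dimensional maxima, and by Donsker's theorem their limits are the corresponding sums for a Brownian bridge $B$.

For the partial sums $s_i$ of exchangeable integrable variables, Kac's formula [17] states that $E\max(0,s_1,\dots,s_l)=\sum_{i\le l}E\max(s_i,0)/i$. Put

$$\rho(u)=u^{-1}E\max(B(u),0)=[(1-u)/(2\pi u)]^{1/2}.$$

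Apply the formula to the grid and to its refinements. Since $\rho$ decreases, an arc of length $l/k$ contributes to the integral in (1.3) the amount

$$\int_0^{l/k}\rho(u)\,du-\frac1k\sum_{i=1}^l\rho(i/k)\ \ge\ \int_0^{1/k}[\rho(u)-\rho(1/k)]\,du\ \ge\ \Big(\frac{1-1/k}{2\pi k}\Big)^{1/2}.$$

For $k\ge2$ this exceeds $1/(4k^{1/2})$, and (1.3) is proved.

**3. Proof of Theorem 2.** From now on $C$ denotes a constant, not always the same, which depends only on $m$ unless something else is indicated. For $\delta\ge1/n$ write $\theta=\theta(\delta)=(nδ)^{-1/2}$. For a Borel set $Z$ put

$$\omega(Z)=\sup_x|W(O_x\cap Z)|.$$

Given $\xi(Z)=l$, we have $\omega(Z)\le|l-\mu|+lD_l$, where $\mu=nF(Z)$ and $D_l$ refers to a sample from the continuous d.f. $F(\,\cdot\mid Z)$. Theorem 1 with $k=1$ gives $E\,lD_l\le10ml^{1/2}$, and $Ee^{blD_l}\le Ce^{Cb^2l}$ for $b>0$. Averaging over the Poisson variable $l$, we find that for every $a\ge1$,

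$$E\omega(Z)\le11m\mu^{1/2},\qquad\quad Ee^{a\theta\omega(Z)}\le C(a)\quad\text{if }F(Z)\le a\delta.\tag{3.1}$$

The first bound holds for any centered Poisson process whose mean measure has total mass $\mu$ and continuous marginals.

Define

$$\Gamma_x=M-W(x)+T,\qquad f_x(\delta)=Ee^{-\theta(\delta)\Gamma_x},$$

$$\Gamma_x^Z=\sup_y[W(O_y\setminus Z)-W(O_x\setminus Z)]+|W(I\setminus Z)|.$$

Both $e^{-\theta\Gamma_x}$ and $e^{-\theta\Gamma_x^Z}$ are $2\theta$-weights. The variable $\Gamma_x^Z$ is independent of the points in $Z$, and $|\Gamma_x-\Gamma_x^Z|\le3\omega(Z)$. Hence, if $F(Z)\le a\delta$, (3.1) and Jensen's inequality give

$$C(a)^{-1}f_x(\delta)\le Ee^{-\theta\Gamma_x^Z}\le C(a)f_x(\delta),\qquad Ee^{a\theta\omega(Z)-\theta\Gamma_x}\le C(a)f_x(\delta).\tag{3.2}$$

Call a closed set $\mathcal C\subset I$ an *$\eta$-cluster* if there is a Borel set $Z$ with $F(Z)\le\eta$ which contains $O_x\triangle O_y$ for all $x,y\in\mathcal C$. Its $d$-diameter is then at most $\eta$. We have the following covering bound.

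(3.3) *If $\mathcal B$ is closed and $O_x\triangle O_y\subset Z$ for all $x,y\in\mathcal B$, then $\mathcal B$ can be covered by at most $(1+mF(Z)/\eta)^m$ $\eta$-clusters.*

Indeed, cut each axis into intervals whose slabs meet $Z$ in probability at most $\eta/m$, and intersect $\mathcal B$ with the resulting closed boxes.

Fix a cover $\mathcal C_1,\mathcal C_2,\dots$ of $I$ by the *least possible number* of $\eta$-clusters. Let $Z_i$ be the associated sets, and let $x^i\in\mathcal C_i$ be arbitrary. Our main task is to prove

$$\sum_if_{x^i}(\delta)\le C(\delta/\eta)^m\kappa(\theta(\delta)),\qquad\delta\ge\eta\ge1/n.\tag{3.4}$$

Put

$$Z(x,\delta)=\bigcup\{O_x\triangle O_y:d(x,y)\le\delta\}.$$

Call $x$ *regular* at scale $\delta$ if $F(Z(x,\delta))\le K\delta$, where $K$ will depend only on $m$. Let $L_x$ be the event

$$\sup\{W(y):d(x,y)\ge\delta/2\}<W(x),$$

and put $\epsilon=4^{-m}/6$. We shall choose $K$ and $n_0$, depending only on $m$, so that whenever $n\delta\ge n_0$,

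$$f_x(\delta)\le\epsilon f_x(4\delta)\qquad\text{if $x$ is not regular},\tag{3.5}$$

$$f_x(\delta)\le\epsilon f_x(4\delta)+CE[e^{-\theta T};L_x]\qquad\text{if $x$ is regular}.\tag{3.6}$$

The idea is that an irregular point has too many competitors to be nearly maximal, while near a regular point a local change of $\xi$ can eliminate all distant competitors.

Let us first see that (3.5) and (3.6) imply (3.4). Suppose $\delta\ge\max(2\eta,n_0/n)$. If $L_x$ and $L_y$ both occur, then $d(x,y)<\delta/2$. Hence, if $L_{x^i}$ occurs for some regular $x^i$, every cluster $\mathcal C_l$ for which $L_{x^l}$ occurs lies in the ball $\{y:d(x^i,y)\le\delta\}$. By (3.3) this ball can be covered by $(1+mK\delta/\eta)^m$ clusters. Since our cover is minimal, there are at most that many such $l$.

Write $\Sigma(\delta)=\sum_if_{x^i}(\delta)/\kappa(\theta(\delta))$. Summing (3.5) and (3.6) and using (2.2), we obtain

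$$\Sigma(\delta)\le3\epsilon\,\Sigma(4\delta)+C(\delta/\eta)^m.$$

Now $3\epsilon4^m=1/2$, and $\Sigma$ never exceeds the number of clusters, so iteration gives (3.4). The remaining values $\delta\ge\eta$ are covered by a bounded number of applications of $\Sigma(\delta)\le3\Sigma(4\delta)$, which follows from (2.2) because $f_x$ increases with $\delta$.

We now prove (3.5). Let $q$ be an integer to be chosen below, and put

$$K=m+3q+(3qm)^m.$$

Suppose $x$ is not regular. We shall construct points $y^1,\dots,y^q$ such that, with $U_0=O_x$, $U_i=U_{i-1}\cup O_{y^i}$ and $R_i=U_i\setminus U_{i-1}$,

$$d(x,y^i)\le3\delta,\qquad F(R_i)=\delta.\tag{3.7}$$

Write $Z=Z(x,\delta)$ and $\mathcal B=\{y:d(x,y)\le\delta\}$. For fixed $j$, the sets $O_x\cap\{u:u_j\ge y_j\}$ with $y\in\mathcal B$ are nested, and each has probability at most $\delta$. Hence $F(Z\cap O_x)\le m\delta$.

Suppose $y^1,\dots,y^{i-1}$ have been found, and write $U=U_{i-1}$. Then $F(U\setminus O_x)\le3q\delta$, and so $F(Z\setminus U)>(3qm)^m\delta$. Cut each axis into $3qm$ intervals whose slabs meet $U\setminus O_x$ in probability at most $\delta/m$. Every point of $Z\setminus U$ lies in $O_y$ for some $y\in\mathcal B$, and therefore in $O_v$, where $v$ is the upper corner of one of the resulting boxes which meets $\mathcal B$. For one such box, then, $F(O_v\setminus U)>\delta$.

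Take $y\in\mathcal B$ in this box. Since $F(O_y\setminus U)\le\delta$ and $F$ is continuous, there is a point $y^i$ on the segment from $y$ to $v$ with $F(O_{y^i}\setminus U)=\delta$. As $y$ and $y^i$ lie in one box, $O_{y^i}\setminus O_y$ meets $U\setminus O_x$ in probability at most $\delta$. As $O_y\subset O_{y^i}$, it follows that $d(x,y^i)\le d(x,y)+2\delta\le3\delta$. This proves (3.7).

Let $Q$ correspond to the weight $e^{-\theta\Gamma_x}$, and write

$$W(y^i)-W(x)=V_i+W(R_i).$$

Here $V_i$ is the difference of the values of $W$ on two subsets of $U_{i-1}$, each of probability at most $3\delta$. By (2.3), $E_Q|\theta V_i|\le C_1$ for an absolute constant $C_1$. Call $i$ *good* if $\theta V_i\ge-8C_1$. By two applications of Markov's inequality, the $Q$-probability that fewer than $q/2$ indices are good is at most $1/4$.

Define $w_0$ by $2e^{-w_0/2}=\epsilon$. By (2.3), given the points in $U_{i-1}$, the variable $\theta W(R_i)$ is stochastically at least $\sigma\theta(\Pi-\theta^{-2})$, where $\Pi$ is Poisson with mean $\theta^{-2}e^{-2\sigma\theta}$. As $\theta\to0$ the latter variable tends in law to a normal one with mean $-2$ and variance $1$. Hence there is a $p\in(0,1)$, not depending on $q$, such that for $n\delta$ sufficiently large,

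$$Q\{\theta W(R_i)>w_0+8C_1\mid\text{points in }U_{i-1}\}\ge p.$$

If this event occurs for a good $i$, then $\theta\Gamma_x>w_0$. Whether $i$ is good is determined by the points in $U_{i-1}$, as are the outcomes for all earlier indices. So the $Q$-probability that at least $q/2$ indices are good and the event fails for all of them is at most $(1-p)^{q/2}$. Choose $q$ to make this at most $1/4$; this fixes $K$. Then $Q\{\theta\Gamma_x>w_0\}\ge1/2$, that is,

$$f_x(\delta)\le2E[e^{-\theta\Gamma_x};\theta\Gamma_x>w_0]\le2e^{-w_0/2}Ee^{-\theta\Gamma_x/2}=\epsilon f_x(4\delta).$$

This is (3.5).

We next prove (3.6). Let $x$ be regular and $Z=Z(x,\delta)$. By (3.2), used at the scales $\delta$ and $4\delta$, we have for every $w_1>0$

$$f_x(\delta)\le CP\{\theta\Gamma_x^Z\le w_1\}+Ce^{-w_1/2}f_x(4\delta).\tag{3.8}$$

Fix $w_1$ so that the last coefficient is at most $\epsilon$.

We claim that

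$$F\big((O_x\triangle O_y)\cap Z\big)\ge\delta/2\qquad\text{if }d(x,y)\ge\delta/2.\tag{3.9}$$

To see this, let $z$ move along the segments from $x$ to the coordinatewise minimum $x\wedge y$ and from there to $y$. Throughout, $O_x\triangle O_z\subset O_x\triangle O_y$. At some moment $d(x,z)=\delta/2$, and then $O_x\triangle O_z\subset Z$.

Let $g$ equal $1$ on $Z\cap O_x$, $-1$ on $Z\setminus O_x$, and $0$ elsewhere. Put $C_2=22m(2K)^{1/2}$ and $b=2w_1+4C_2+2$, and require $n_0\ge b^2$, so that $b\theta\le1$. Consider the event

$$J=\Big\{\sup_y\Big|\theta W(O_y\cap Z)-\frac b\delta\int_{O_y}g\,dF\Big|\le C_2\Big\},$$

which depends only on the points in $Z$. Let $P'$ make $\xi$ a Poisson process with mean measure $n(1+\sigma b\theta g)\,dF$. This measure gives $Z$ mass at most $2K\theta^{-2}$, and the term subtracted in $J$ is the $P'$-expectation of $\theta W(O_y\cap Z)$. The first part of (3.1) gives $P'(J)\ge1/2$. By Schwarz's inequality,

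$$\tfrac14\le P(J)\,E(dP'/dP)^2=P(J)\exp\{nb^2\theta^2F(Z)\}\le P(J)e^{b^2K}.$$

Suppose that $J$ and the independent event $\{\theta\Gamma_x^Z\le w_1\}$ both occur. By (3.9), whenever $d(x,y)\ge\delta/2$,

$$\theta[W(y)-W(x)]\le w_1-b/2+2C_2=-1.$$

Thus $L_x$ occurs. Also $\theta T\le w_1+bK+C_2$. Consequently $P\{\theta\Gamma_x^Z\le w_1\}\le CE[e^{-\theta T};L_x]$. With (3.8) this proves (3.6), and hence (3.4).

To deduce the theorem, let $\eta\ge1/n$ be the separation occurring in its statement, and put $\delta=w^2\eta$ and $\theta=\theta(\delta)$. Let $\Omega_i$ be the event that $\mathcal C_i$ contains a point $y$ with $\theta[M^*-W^*(y)]\le1$. Then $\nu_n^\pm(\eta,w)$ is at most the number of $\Omega_i$ which occur. On $\Omega_i$, (2.1) gives $\theta\Gamma_{x^i}\le1+2\theta T+2\theta\omega(Z_i)$. Since $T$ is independent of $\Omega_i$, (3.2) yields

$$\kappa(2\theta)P(\Omega_i)\le e\,Ee^{2\theta\omega(Z_i)-\theta\Gamma_{x^i}}\le Cf_{x^i}(\delta).$$

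Summing over $i$ and using (3.4) and (2.2) completes the proof of Theorem 2.

The construction (3.7) used the whole family of orthants, and the theorem is false for subfamilies. Take the example of [1] in which $F$ is uniform on the segment $x_1+x_2=1$. Every subsegment is cut out by an orthant. Retain only $l$ disjoint subsegments, each of probability $\delta=1/l$. As $n\to\infty$ their deviations, divided by $(\delta/n)^{1/2}$, behave like $l$ independent standard normal variables minus their average. The number of these within $1$ of the largest tends to infinity in probability with $l$.

**4. Proof of Theorem 3.** Again put $s=(n/k)^{1/2}$. By enlarging $C$ and using (2.6), we may suppose $m\le r<ms$. Put

$$\lambda=4r/m\ge4,\qquad t=\lambda/s\le4,\qquad\tau=\sigma t,\qquad\chi(z)=e^z-1-z.$$

We first compare a fixed orthant with an average of orthants of the grid, and then use (3.4) to sum over the possible locations of the supremum.

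Given $x\in I$, write $x_j=(i_j+u_j)/k$, where $i_j\in\{0,\dots,k-1\}$ and $0\le u_j\le1$. Define $\alpha_j\in[0,1]$ by

$$e^{\tau(1-\alpha_j)}=1-u_j+u_je^\tau.$$

For $0<v<1$ let $x(v)\in A_k$ have $j$th coordinate $i_j/k$ if $v\le\alpha_j$, and $(i_j+1)/k$ otherwise. Put

$$h_x=1_{O_x}-\int_0^11_{O_{x(v)}}\,dv.$$

This function takes finitely many values, all in $[-1,1]$, and vanishes outside a set of probability at most $m/k$. If $h_x(y)>0$, then for some $j$ we have $i_j/k\le y_j<x_j$ and $h_x(y)=\alpha_j$. If $h_x(y)<0$, then for some $j$ we have $x_j\le y_j<(i_j+1)/k$ and $h_x(y)\ge-(1-\alpha_j)$. Since $\chi$ is nonnegative and increases as its argument moves away from $0$,

$$\begin{aligned}n\int\chi(\tau h_x)\,dF&\le s^2\sum_j\big[u_j\chi(\tau\alpha_j)+(1-u_j)\chi(-\tau(1-\alpha_j))\big]\\&=s^2\sum_j\big[\log(1-u_j+u_je^\tau)-u_j\tau\big]\le m\lambda^2/8.\end{aligned}\tag{4.1}$$

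The equality follows from the choice of $\alpha_j$. The last step uses Hoeffding's inequality $\log(1-u+ue^\tau)-u\tau\le\tau^2/8$ [18].

Take the cover of §3 with $\eta=16/(nt^2)\ge1/n$, and put $\delta=\lambda^2/k$. Then

$$\theta(\eta)=t/4,\qquad\theta=\theta(\delta)=t/\lambda^2,\qquad\delta/\eta=\lambda^4/16.$$

For some $i$, $M$ is the supremum of $W$ over $\mathcal C_i$. For this $i$ write $x=x^i$ and $Z=Z_i$. We have $M\le W(O_x\setminus Z)+\omega(Z)$ and $Y\ge\int_0^1W(x(v))\,dv$, so that

$$M-Y\le\int_{I\setminus Z}h_x\,dW+2\omega(Z).$$

Also $\Gamma_x^Z\le\Gamma_x+3\omega(Z)\le T+5\omega(Z)$. Therefore

$$e^{t(M-Y)-\theta T}\le\sum_ie^{(2t+5\theta)\omega(Z_i)}\exp\Big\{t\int_{I\setminus Z_i}h_{x^i}\,dW-\theta\Gamma_{x^i}^{Z_i}\Big\}.\tag{4.2}$$

In each term the two factors are independent. The first has expectation at most $C$, by (3.1) at the scale $\eta$. For the second, fix $i$, let $Q$ correspond to the $2\theta$-weight $\exp(-\theta\Gamma_{x^i}^{Z_i})$, and put $g=\tau h_{x^i}1_{I\setminus Z_i}$. Applying (2.3) successively to the finitely many sets on which $g$ is constant, we get

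$$E_Q\exp\Big\{\int g\,d\xi-n\int g\,dF\Big\}\le\exp\Big\{n\int\chi(g)\,dF+n(e^{2\theta}-1)\int|e^g-1|\,dF\Big\}.$$

The first term in the exponent is at most $m\lambda^2/8$, by (4.1). The second is at most $Cs^2\theta t=C$. By (3.2), the second factor in (4.2) thus has expectation at most $Cf_{x^i}(\delta)e^{m\lambda^2/8}$. Now (2.1) and (3.4) give

$$\kappa(t+\theta)\,Ee^{t(M^*-Y^*)}\le Ee^{t(M-Y)-\theta T}\le C\lambda^{4m}\kappa(\theta)e^{m\lambda^2/8}.$$

Since $t+\theta=(1+\lambda^2)\theta$, repeated use of (2.2) shows that $\kappa(\theta)\le C\lambda^4\kappa(t+\theta)$. Hence

$$P\{M^*-Y^*>rs\}\le C\lambda^{4m+4}e^{-\lambda r+m\lambda^2/8}=C\lambda^{4m+4}e^{-2r^2/m}.$$

Adding the bounds for the two signs proves (1.4).

To see that $2/m$ cannot be increased, take the example of §2. Let $x$ correspond to initial pieces of length $1/(2k)$ in all $m$ arcs. At the midpoint of a cell of the grid, a Brownian bridge differs from the average of its two end values by a normal variable of variance $1/(4k)$. These differences are independent of each other and of the values on the grid. Hence

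$$(nk)^{1/2}[S_n(x)-F(x)-D_{n,k}^+]$$

tends in law to $\zeta+\zeta'$, where $\zeta$ is normal with mean $0$ and variance $m/4$, and $\zeta'$ is independent of $\zeta$. Choose $r_0$ with $P\{\zeta'\ge-r_0\}\ge1/2$. Then

$$\liminf_{n\to\infty}P\{(nk)^{1/2}\Delta_{n,k}>r\}\ge\tfrac12P\{\zeta>r+r_0\}=e^{-(2/m+o(1))r^2}$$

as $r\to\infty$. This completes the proof of Theorem 3.

**5. Proof of Theorem 4.** We may suppose $\eta>0$. Since $d(x,y)=F(x)+F(y)-2F(x\wedge y)$, the distances defined by $F$ and $F'$ differ by at most $4\eta$. Let $\mathcal N$ be a maximal set of points at mutual distances greater than $5\eta$ for $F$; it is finite by (3.3). For either d.f., the points of $\mathcal N$ are more than $\eta$ apart, and every point of $I$ is within $9\eta$ of $\mathcal N$. For $z\in\mathbb R^{\mathcal N}$ put

$$\Lambda(z)=\eta^{1/2}\log\sum_{x\in\mathcal N}\exp(z_x/\eta^{1/2}).$$

This smoothed maximum and the interpolation below are standard; see [15]. The usual estimate of the smoothing error contains the logarithm of the size of $\mathcal N$. We show instead that, for either d.f. and $n\ge1/\eta$,

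$$E\big|\Lambda(n^{-1/2}W^*)-n^{-1/2}M^*\big|\le C\eta^{1/2}.\tag{5.1}$$

Use the cover of §3 with $\delta=\eta$ and $\theta=\theta(\eta)$. A cluster contains at most one point of $\mathcal N$, and when it contains one we take that point as $x^i$. Put

$$\Xi=\sum_{x\in\mathcal N}e^{-\theta[M^*-W^*(x)]}.$$

The difference in (5.1) is $\eta^{1/2}\log\Xi$, and $|\log\Xi|\le\Xi+\Xi^{-1}$. By (2.1) and (3.4),

$$\kappa(2\theta)E\Xi\le\sum_if_{x^i}(\eta)\le C\kappa(\theta),$$

so $E\Xi\le C$ by (2.2).

To bound $E\Xi^{-1}$, choose $y^i\in\mathcal N$ within $9\eta$ of $x^i$, and put $Z_i'=Z_i\cup(O_{x^i}\triangle O_{y^i})$, so that $F(Z_i')\le10\eta$. Let $\gamma=M-\max_{\mathcal N}W$. If $M$ is the supremum over $\mathcal C_i$, then $\gamma\le2\omega(Z_i')$ and $\Gamma_{x^i}\le T+2\omega(Z_i')$. By (2.1), (3.2) and (3.4),

$$\kappa(2\theta)Ee^{\theta\gamma^*}\le Ee^{\theta\gamma-\theta T}\le\sum_iEe^{4\theta\omega(Z_i')-\theta\Gamma_{x^i}}\le C\kappa(\theta).$$

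Since $\Xi^{-1}\le e^{\theta\gamma^*}$, this proves (5.1).

Let $\zeta$ be the centered normal vector indexed by $\mathcal N$ with covariance $F(x\wedge y)-F(x)F(y)$, and let $\zeta'$ be its analogue for $F'$. Apply (5.1) with both signs and let $n\to\infty$. By the central limit theorem and the convergence $H_n\to H$ proved in [1],

$$\Big|\int\varphi\,dH-E\varphi(\Lambda(\zeta),\Lambda(-\zeta))\Big|\le C\eta^{1/2},\tag{5.2}$$

and likewise for $H'$ and $\zeta'$.

Convolution with a smooth kernel of width $\eta^{1/2}$ changes $\varphi$ by at most $C\eta^{1/2}$. We may therefore suppose that its first derivatives are bounded by $1$ and its second derivatives by $C\eta^{-1/2}$. Direct differentiation gives $\sum_x|\partial_x\Lambda|=1$ and $\sum_{x,y}|\partial_x\partial_y\Lambda|\le2\eta^{-1/2}$. Thus $\Psi(z)=\varphi(\Lambda(z),\Lambda(-z))$ satisfies $\sum_{x,y}|\partial_x\partial_y\Psi|\le C\eta^{-1/2}$.

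The covariances of $\zeta$ and $\zeta'$ differ by at most $3\eta$. Take the two vectors independent, differentiate $E\Psi(u^{1/2}\zeta+(1-u)^{1/2}\zeta')$ in $u$, and integrate by parts. This gives

$$|E\Psi(\zeta)-E\Psi(\zeta')|\le\tfrac12\cdot3\eta\cdot C\eta^{-1/2},$$

which with (5.2) proves (1.5). The assertion about $G$ follows on taking for $\varphi$ a Lipschitz function of the larger coordinate.

It remains to show that the order is exact. It is enough to treat $m=2$, since a coordinate may be repeated. Let $F$ be uniform on the diagonal. Under $F'$, choose one of the $k$ cells of $[0,1]$ at random, and draw both coordinates independently and uniformly from it. Then $\eta\le1/k$.

Under $F$ the limit of $n^{1/2}D_n^+$ is distributed as $\max B$, where $B$ is a Brownian bridge. Under $F'$ the two marginal empiric processes tend jointly to bridges $B,B'$ which agree on the grid and are independent given their values there. The limit of $n^{1/2}D_n^+$ is then stochastically at least $\max(\max B,\max B')$.

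Let $u_0$ be the point where $B$ is largest. By Vervaat's theorem [19], $u\mapsto B(u_0)-B(u_0+u\bmod1)$ is a standard Brownian excursion, which has the law of the modulus of a three-dimensional Brownian bridge. Hence there is an absolute constant $a$ such that, with probability at least $1/2$, $B$ is within $ak^{-1/2}$ of its maximum at both ends of the cell containing $u_0$. Given $B$, the process $B'$ on that cell is a Brownian bridge between these end values. On the event just described, it therefore exceeds $\max B+k^{-1/2}$ with conditional probability at least $e^{-2(a+1)^2}$.

The means of the two limit laws thus differ by at least $\tfrac12e^{-2(a+1)^2}\eta^{1/2}$. Taking for $\varphi$ a truncation of the first coordinate at a sufficiently high level, and letting $k\to\infty$, completes the proof of Theorem 4.
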